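# A Sharp (log n)/n Limit for the Standard Importance Sampling Estimator of Conditional-Value-at-Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard importance sampling estimator of Conditional-Value-at-Risk (CVaR) has a biasing density at which its asymptotic variance formula vanishes. Reduced-order models (ROMs) have been used to imitate this density. We determine how accurate the estimator can actually be made. Let the quantity of interest be integrable, with a density that is continuous and positive at the Value-at-Risk (VaR). Let the estimator search for VaR in a fixed interval around it, and put $\Delta=\mathrm{CVaR}-\mathrm{VaR}$. With $n$ samples, the smallest mean absolute error over biasing densities that cover the risk region is $(1+o(1))\Delta\log n/(4n)$. This remains true if the densities are chosen adaptively and with complete knowledge of the model. For a single density, the smallest mean squared error is $(3/16+o(1))\Delta^2\log^2 n/n^2$. If ROM evaluations are free, an explicit ROM-based density attains both limits once the uniform ROM error bound is $o(\sqrt{\log n/n})$. For smooth, convex CVaR minimization in $d$ design variables with a nondegenerate interior solution, the limit for the mean absolute error is multiplied by an explicit factor between $1$ and $d+1$.

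**Key words.** conditional-value-at-risk, importance sampling, reduced-order models, lower bounds, sample average approximation

**AMS subject classifications.** 65C05, 62G20, 90C15

## 1. Introduction

When a quantity of interest (QoI) $X$ comes from an expensive full-order model (FOM), only a limited number of samples is available for estimating $\mathrm{CVaR}_\beta[X]$. Importance sampling (IS) places these samples where they matter. Heinkenschloss, Kramer, Takhtaganov, and Willcox [7] show that the asymptotic variance formula of the IS estimator vanishes at
$$\varphi^*\propto (X-\mathrm{VaR}_\beta[X])_+\,\rho ,$$
where $\rho$ is the nominal density. They then use a ROM to approximate the support of $\varphi^*$. Their guaranteed variance reduction factor tends to $1-\beta$ as the ROM improves, but the error decays no faster than $n^{-1/2}$ even for an exact ROM. They also point out that they lack an expression for the variance at fixed $n$.

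This paper determines how much a better biasing density can achieve. The variance formula suggests that there is no limit. However, the central limit theorem behind it requires bounded weights near VaR, and $\varphi^*$ violates this requirement. Under the assumptions in the abstract, we prove
$$\inf \mathbb E\big|\widehat{\mathrm{CVaR}}_\beta-\mathrm{CVaR}_\beta\big|\sim\frac{\Delta}{4}\,\frac{\log n}{n},
\qquad
\inf \mathbb E\big|\widehat{\mathrm{CVaR}}_\beta-\mathrm{CVaR}_\beta\big|^2\sim\frac{3\Delta^2}{16}\,\frac{\log^2 n}{n^2}. \tag{1.1}$$
The first infimum allows a new density and a new averaging weight for each sample, both chosen from the past. The second is over single densities. Both statements hold for each individual QoI, and the constants depend on it only through $\Delta$.

The cause is a conflict between noise and bias. We show that a mean absolute error of at most $e_n$, where $1/n\le e_n=o(n^{-1/2})$, forces a downward bias of at least
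$$(1-o(1))\,\frac{\Delta}{4n}\log\frac1{ne_n^2}.$$

We also construct a density from a ROM with uniform error bound $\epsilon\to0$. Its root mean squared error is
$$O\Big(\epsilon\sqrt{\log(1/\epsilon)/n}+\log n/n\Big),$$
which is the best worst-case order for a single density chosen from the ROM. It attains both constants in (1.1) when $\epsilon=o(\sqrt{\log n/n})$. As in the analysis of [7], ROM quantiles, integrals, and sampling are treated as exact.

The lower bounds concern the choice of densities in the standard estimator. They do not cover modified estimators, such as those with control variates, stratification, bias correction, or a search interval that shrinks with $n$.

Earlier work on the choice of density is mostly first order. Limit theorems for a fixed density are given by Sun and Hong [17] and reviewed in [9]. The approach of [7] was continued with adaptive ROMs [6] and Kriging surrogates [10], and Pieraccini and Vanzan [13] use ROM-based densities in risk-averse optimization. Deo and Murthy [4] survey IS for CVaR minimization. Aolaritei et al. [1] attain the best asymptotic variance within a parametric family of samplers. The downward bias of sample optimal values is classical [11], and it has order $1/n$ for plain Monte Carlo estimation of CVaR under regularity conditions [18]. Closest in spirit is Owen [12], who studies when zero asymptotic variance can be approached for ratio estimation. He observes that the optimal densities need a slightly enlarged support, and cautions that asymptotic and actual variances can differ. We know of no earlier result that identifies the best actual error of the CVaR estimator over all biasing densities.

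Section 2 describes the estimator and shows that it fails with $\varphi^*$. Section 3 proves the lower bounds. Section 4 constructs matching densities, and section 5 concludes.

## 2. Problem setting and background

Section 2.1 states the assumptions, section 2.2 derives two expansions, and section 2.3 defines the sampling schemes. We include $d\ge0$ design variables throughout. The estimation problem of [7] is the case $d=0$.

### 2.1. The quantity of interest and its CVaR

Let $\rho$ be a density on $\Xi\subset\mathbb R^M$. Fix $\beta\in(0,1)$, and set $\alpha=1-\beta$ and $\nu(d\xi)=\rho(\xi)\,d\xi/\alpha$. Let $\Theta=\mathcal D\times T$, where $\mathcal D\subset\mathbb R^d$ is compact and convex and $T$ is a compact interval. The Rockafellar–Uryasev objective [16] is
$$J(\theta)=t+\int (X(z,\xi)-t)_+\,\nu(d\xi),\qquad \theta=(z,t)\in\Theta .$$
For a minimizer $\theta^*=(z^*,t^*)$ and $(z,t)=\theta^*+u$, write
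$$Y_u=X(z,\cdot)-t,\qquad Y=Y_0,\qquad a=\nabla_uY_u|_{u=0},\qquad B=\nabla_u^2Y_u|_{u=0}.$$

**Assumption 2.1.**

1. $X$ is measurable, $\rho$-integrable in $\xi$, and twice continuously differentiable in $z$, with uniformly bounded first and second derivatives. The minimizer $\theta^*$ is interior to $\Theta$.
2. Under $\rho$, the law of $Y$ has a density $h$ near $0$ that is continuous and positive at $0$. A version $\pi_y$ of the conditional law of $a$ given $Y=y$ is weakly continuous at $y=0$.
3. The matrix $H$ is positive definite, where
$$K=\frac{h(0)}{\alpha}\int aa^\top\pi_0(da),\qquad H=K+\int_{Y>0}B\,d\nu .$$

This assumption is in force throughout. For $d=0$ we have $a=-1$. It then says only that $X$ is integrable, that its density is continuous and positive at VaR, and that VaR is interior to $T$.

The minimum is $J^*=\mathrm{CVaR}_\beta[X(z^*,\cdot)]=t^*+\Delta$, where $t^*=\mathrm{VaR}_\beta[X(z^*,\cdot)]$ and $\Delta=\int Y_+\,d\nu>0$. Let $\mu_1,\dots,\mu_{d+1}\ge0$ be the eigenvalues of $H^{-1}K$, and put
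$$\kappa=\sum_j\mu_j,\qquad G=\sum_j\mu_jZ_j^2,$$
with independent standard normal $Z_j$.

The vector $\iota=(0,\dots,0,1)^\top$ satisfies $H\iota=K\iota$, so $\kappa\ge1$. If $X$ is convex in $z$, then $\kappa\le d+1$. If $d=0$ or $X$ is affine in $z$, then $\kappa=d+1$ and $G$ is chi-square with $d+1$ degrees of freedom.

We write $L=\log n$ and $Q(u)=\frac12u^\top Hu$. Positive constants $c,C$ may depend on the problem, but not on $n$ or on the sampling densities.

### 2.2. Local expansions

Assumption 2.1 gives $\nu(|Y|\le y)\le Cy$ for all $y>0$. A dyadic decomposition then yields, for $0<\delta\le1/2$,
$$\int_{Y>\delta}\frac{d\nu}{Y}\le C\log\frac1\delta,\qquad \int_{Y>\delta}\frac{d\nu}{Y^2}\le \frac C\delta. \tag{2.1}$$

**Lemma 2.2.** *We have $\iota+\int_{Y>0}a\,d\nu=0$ and $J(\theta^*+u)=J^*+Q(u)+o(|u|^2)$. As $\delta\to0$,*
$$\Gamma_\delta:=\Delta\int_{Y>\delta}\frac{aa^\top}{Y}\,d\nu=(\Delta K+o(1))\log\frac1\delta. \tag{2.2}$$

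*Proof.* Let $k(y,b)=(y+b)_+-y_+-b\,\mathbb I\{y>0\}$. This function is positively homogeneous in $(y,b)$ and $1$-Lipschitz in $b$. It satisfies $0\le k\le|b|\,\mathbb I\{|y|\le|b|\}$ and $\int k(y,b)\,dy=b^2/2$.

Replacing $Y_u-Y$ by $a\cdot u$ in $\int k(Y,Y_u-Y)\,d\nu$ therefore costs $O(|u|^3)$. Taylor's formula and dominated convergence give
$$J(\theta^*+u)-J^*=u\cdot\Big(\iota+\int_{Y>0}a\,d\nu\Big)+\tfrac12u^\top(H-K)u+\int k(Y,a\cdot u)\,d\nu+o(|u|^2).$$
Let $u=sv$, with $s\downarrow0$ and unit vectors $v\to v_0$. The last integral divided by $s^2$ equals
$$\frac1\alpha\int h(sy)\int k(y,a\cdot v)\,\pi_{sy}(da)\,dy,$$
which tends to $\frac12v_0^\top Kv_0$. The linear term vanishes because $\theta^*$ is an interior minimizer. Finally, (2.2) follows by integrating $\alpha^{-1}h(y)\int aa^\top d\pi_y=K+o(1)$ against $dy/y$ near $0$. ∎

### 2.3. Importance sampling schemes

**Definition 2.3.** A *scheme* draws $\xi_1,\dots,\xi_n$ successively. Before step $i$ it selects a density $\varphi_i$ and a weight $\lambda_i\ge0$, as measurable functions of the earlier samples and an independent random seed. It then draws $\xi_i$ from $\varphi_i$. We require that $\sum_i\lambda_i=1$ and, as in [7, Assumption 4.2], that $\varphi_i>0$ $\nu$-a.e. on the risk region $\{Y>0\}$. The scheme is *simple* if $\lambda_i=1/n$ and all $\varphi_i$ equal one deterministic density $\varphi$.

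A scheme may depend on $n$ and on $X$ in any way. Its estimator is
$$\widehat J_n=\min_{\theta\in\Theta}J_n(\theta),\qquad J_n(z,t)=t+\sum_{i=1}^n\lambda_iW_i\,(X(z,\xi_i)-t)_+,\qquad W_i=\frac{\rho(\xi_i)}{\alpha\varphi_i(\xi_i)}. \tag{2.3}$$
If $\mathcal F_i$ denotes the history after step $i$, then
$$\mathbb E[W_i\psi(\xi_i)\mid\mathcal F_{i-1}]\le\int\psi\,d\nu\qquad\text{for }\psi\ge0. \tag{2.4}$$
Equality holds for every integrable $\psi$ that vanishes outside $\{Y>0\}$. We also set
$$\varphi^*=\frac{Y_+\rho}{\alpha\Delta},\qquad R_i=\frac{\varphi^*(\xi_i)}{\varphi_i(\xi_i)}=\frac{W_iY_+(\xi_i)}{\Delta},\qquad M_k=\sum_{i\le k}\lambda_i(R_i-1).$$
Then $(M_k)$ is a martingale with mean zero, and
$$J_n(\theta^*)-J^*=\Delta M_n. \tag{2.5}$$

To compare with [7], take $d=0$ and a simple scheme, and let $\overline W=n^{-1}\sum_iW_i$. If $\overline W>1$, the sorting procedure [7, Algorithm 2.1] returns $\min_{t\in\mathbb R}J_n(t)$. If $\overline W\le1$, the quantile index it needs does not exist, and for $\overline W<1$ the infimum over $\mathbb R$ is $-\infty$. The interval $T$ makes the estimator finite in all cases. Our lower bounds concern underestimation, so they also hold for the infimum over $\mathbb R$.

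**Proposition 2.4.** *Let $d=0$ and use the simple scheme with density $\varphi^*$. Then $\Pr[\overline W\le1]\to1/2$, and $\mathbb E|\widehat J_n-J^*|\ge c\sqrt{L/n}$ for large $n$.*

*Proof.* Here $W_i=\Delta/Y(\xi_i)$ has mean $\nu(Y>0)=1$. By (2.2),
$$\mathbb E\big[W_i^2\,\mathbb I\{W_i<x\}\big]\sim\Delta K\log x\qquad(x\to\infty).$$
A law with slowly varying truncated second moment is attracted to the normal law [5, sect. XVII.5]. In the present case,
$$\sqrt{2n/(\Delta KL)}\,(\overline W-1)\Rightarrow\mathcal N(0,1).$$
For $t\le t^*$ we have $J_n(t)=J^*-(t^*-t)(1-\overline W)$. Taking $t=\min T$ completes the proof. ∎

Thus the sorting procedure with the zero-variance density breaks down in about half of all runs.

## 3. Lower bounds for arbitrary biasing densities

Section 3.1 shows that an accurate scheme must stay close to $\varphi^*$. This allows us to couple its samples with independent samples from $\varphi^*$. From these we build a random point at which $J_n$ is too small on average. Section 3.2 computes the contribution of one sample, and sections 3.3 and 3.4 add up the contributions.

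For $0<\delta\le1/2$ we write
$$\Lambda=\log(1/\delta),\qquad \eta(\varphi)=\mathbb E_\varphi\big[W(1-R)_+\,\mathbb I\{Y>\delta\}\big],$$
where $W$ and $R$ refer to one draw from $\varphi$.

### 3.1. Accuracy forces closeness to the zero-variance density

The next lemma uses a stopping argument in the style of Burkholder's square function inequalities [3].

**Lemma 3.1.** *Suppose that $\mathbb E(J^*-\widehat J_n)_+\le e$. For $b>0$, let $\tau$ be the first $k$ with $|M_k|>b$, or $n$ if there is none. Then*
$$\Pr[\tau<n]\le\frac{2e}{\Delta b},\qquad \mathbb E\sum_{i\le\tau}\lambda_i\eta(\varphi_i)\le C\Big(\sqrt{nbe\Lambda}+\frac e\delta\Big). \tag{3.1}$$
*If the scheme is simple and $e\ge1/n$, then*
$$\eta(\varphi)\le C\Big(e\sqrt{n\Lambda}+\frac e\delta\Big),\qquad \int\big(\sqrt\varphi-\sqrt{\varphi^*}\big)^2d\xi\le Cne^2. \tag{3.2}$$
*The last constant depends only on $\Delta$.*

*Proof.* Since $\widehat J_n\le J_n(\theta^*)$ and $\mathbb EM_n=0$, identity (2.5) gives $\mathbb E|M_n|\le2e/\Delta$. Doob's inequality proves the first claim.

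The convex function $\psi(x)=\sqrt{b^2+x^2}-b$ is at most $|x|$, and $\psi''\ge c/b$ on $[-2b,2b]$. Hence
$$\psi(x+y)-\psi(x)-\psi'(x)y\ge c\min\{y^2/b,|y|\}\qquad\text{for }|x|\le b.$$
Put $y_i=\lambda_i(R_i-1)$. Apply this inequality with $x=M_{i-1}$ and $y=y_i$, sum over $i\le\tau$, and take expectations. This gives
$$\mathbb E\sum_{i\le\tau}\min\{y_i^2/b,|y_i|\}\le C\,\mathbb E|M_\tau|\le C\,\mathbb E|M_n|\le Ce. \tag{3.3}$$

Let $\widetilde W_i=W_i\,\mathbb I\{R_i<1,\ Y(\xi_i)>\delta\}$. On the indicated event, $W_i<\Delta/Y(\xi_i)$. Thus $\widetilde W_i\le\Delta/\delta$, and $\mathbb E\widetilde W_i^2\le C\Lambda$ by (2.4) and (2.1). Moreover,
$$\mathbb E\sum_{i\le\tau}\lambda_i\eta(\varphi_i)=\mathbb E\sum_{i\le\tau}|y_i|\widetilde W_i .$$
By Cauchy–Schwarz and (3.3), the terms with $|y_i|\le b$ contribute at most $C\sqrt{be}\sqrt{n\Lambda}$. The other terms contribute at most $Ce/\delta$. This proves (3.1).

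For a simple scheme take $b=(1+4/\Delta)e$, so that $\Pr[\tau=n]\ge1/2$ and $nb\ge1$. The bound on $\eta(\varphi)$ follows from (3.1). Also,
$$\min\{y_i^2/b,|y_i|\}\ge\frac{(\sqrt{R_i}-1)^2}{n^2b},\qquad \mathbb E(\sqrt{R_i}-1)^2=\int\big(\sqrt\varphi-\sqrt{\varphi^*}\big)^2d\xi .$$
Since $R_i$ is independent of the event $\{i\le\tau\}$, (3.3) gives the last claim. ∎

### 3.2. The effect of one sample

We use the usual maximal coupling of $\varphi$ and $\varphi^*$. Draw $\xi\sim\varphi$, and let $A$ be an event with conditional probability $\min\{1,R\}$ given $\xi$. On $A$ set $\zeta=\xi$. Otherwise draw $\zeta$ from the density proportional to $(\varphi^*-\varphi)_+$. Then $\zeta\sim\varphi^*$, and $R<1$ on $A^c$. Let $\zeta'\sim\varphi^*$ be independent of these variables.

Define
$$g=\frac{\Delta a}{Y}\,\mathbb I\{Y>\delta\},\qquad \bar g=\mathbb E_{\varphi^*}g,\qquad D=-\frac1nH^{-1}(g-\bar g).$$
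Then $\mathbb E_{\varphi^*}|g|\le C$ and $\mathbb E_{\varphi^*}[gg^\top]=\Gamma_\delta$. Fix $C_1$ such that $|H^{-1}g|+|H^{-1}\bar g|\le C_1/\delta$.

**Lemma 3.2.** *Let $\bar u\in\mathbb R^{d+1}$ and $\gamma\ge0$, and let $P$ be a matrix of norm at most $C_0$. Suppose that the measurable function $\Psi(u,\xi)$ is $C_0$-Lipschitz in $u$, and constant in $u$ when $Y(\xi)\le-\delta$. When $Y(\xi)>\delta$, suppose that*
$$u\mapsto\Psi(u,\xi)-(Pa(\xi))\cdot u$$
*is $\gamma$-Lipschitz on the ball $|u-\bar u|\le C_1/(n\delta)$. Then, with $C$ depending also on $C_0$,*
$$n\,\mathbb E\Big[W\big(\Psi(\bar u+D(\zeta),\xi)-\Psi(\bar u+D(\zeta'),\xi)\big)\Big]\le-\operatorname{tr}(P^\top H^{-1}\Gamma_\delta)+C\Big(1+\gamma\Lambda+\frac{\eta(\varphi)}\delta\Big).$$

*Proof.* Compare both values of $\Psi$ with $\Psi(\tilde u,\xi)$, where $\tilde u=\bar u+H^{-1}\bar g/n$. By independence, the comparison for $\zeta'$ contributes at most $C\,\mathbb EW\,\mathbb E|g(\zeta')|\le C$.

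The other comparison is
$$I=n\big(\Psi(\tilde u-H^{-1}g(\zeta)/n,\xi)-\Psi(\tilde u,\xi)\big).$$
We always have $|I|\le(C/\delta)\,\mathbb I\{Y(\xi)>-\delta\}$. On $A$ we have $\zeta=\xi$, so either $g(\xi)=0$ and $I=0$, or the $\gamma$-Lipschitz hypothesis applies. Consequently, in all cases,
$$I\le-(Pa(\xi))^\top H^{-1}g(\xi)+C\gamma|g(\xi)|+\frac C\delta\,\mathbb I_{A^c}\,\mathbb I\{Y(\xi)>-\delta\}.$$
Multiply by $W$ and take expectations, using (2.4). The first term gives $-\operatorname{tr}(P^\top H^{-1}\Gamma_\delta)$, and the second gives at most $C\gamma\Lambda$. The third gives at most $(C/\delta)\big(\eta(\varphi)+\nu(|Y|\le\delta)\big)$. ∎

### 3.3. The trade-off between accuracy and bias

**Theorem 3.3.** *Consider any sequence of schemes with $\mathbb E(J^*-\widehat J_n)_+\le e_n$, where $1/n\le e_n=o(n^{-1/2})$. Then*
$$J^*-\mathbb E\widehat J_n\ge(1-o(1))\,\frac{\kappa\Delta}{4n}\log\frac1{ne_n^2}.$$

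*Proof.* Set
$$\sigma=\sqrt n\,e_n,\qquad \ell=\log(1/\sigma),\qquad \delta=\ell\sigma. \tag{3.4}$$
Then $\delta\to0$, $\Lambda\sim\ell$, $e_n\le\sigma^2$, and $n\delta^2\ge\ell^2$. In particular, $\sup|D|\le C_1/(n\delta)=o(\delta)$. Lemma 3.1 with $b=\ell e_n$ gives
$$\Pr[\tau<n]\le C/\ell,\qquad \mathbb E\sum_{i\le\tau}\lambda_i\eta(\varphi_i)\le C\delta. \tag{3.5}$$

*Step 1: a test point.* Run the scheme. At each step $i\le\tau$, generate $\zeta_i$ from $\xi_i$ by the coupling of section 3.2. At each later step, draw $\zeta_i\sim\varphi^*$ independently. Include these auxiliary variables in $\mathcal F_i$.

In both cases $\zeta_i$ has conditional density $\varphi^*$ given $\mathcal F_{i-1}$. Hence $\zeta_i,\dots,\zeta_n$ are i.i.d. and independent of $\mathcal F_{i-1}$, however the scheme adapts. With further independent draws $\zeta_i'\sim\varphi^*$, put
$$u=\sum_{i=1}^nD(\zeta_i),\qquad \bar u_i=u-D(\zeta_i),\qquad u_i'=\bar u_i+D(\zeta_i').$$

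Choose $c_0>0$ such that $|Y_v-Y|\le\delta$ for $|v|\le c_0\delta$, and let $\Pi$ be the projection onto this ball. The test point is $\theta^*+\Pi u$, which lies in $\Theta$ for large $n$. We have $Q(\Pi u)\le Q(u)$ and $\mathbb EQ(u)\le\operatorname{tr}(H^{-1}\Gamma_\delta)/(2n)$. Lemma 2.2 and Markov's inequality therefore give
$$\mathbb EJ(\theta^*+\Pi u)-J^*\le(\kappa\Delta+o(1))\frac{\Lambda}{2n},\qquad \Pr\big[|u|>c_0\delta/4\big]\le\frac C\ell. \tag{3.6}$$

*Step 2: replacing one sample.* We use the replace-one device of stability theory [2]. Let
$$\Psi(v,\xi)=(Y_{\Pi v}(\xi))_+,\qquad \bar\Psi(v)=\int\Psi(v,\cdot)\,d\nu.$$
Let $\mathcal G_i$ be generated by $\mathcal F_{i-1}$ and $\zeta_{i+1},\dots,\zeta_n$. Then $\lambda_i$, $\varphi_i$, $\bar u_i$, and the event $\{i\le\tau\}$ are $\mathcal G_i$-measurable. The later $\zeta_j$ are independent of $\mathcal F_i$. So $(\xi_i,\zeta_i,\zeta_i')$ has the same conditional law given $\mathcal G_i$ as given $\mathcal F_{i-1}$.

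By (2.4), and because $(\lambda_i,u_i')$ and $(\lambda_i,u)$ have the same law,
$$\mathbb E[\lambda_iW_i\Psi(u_i',\xi_i)]\le\mathbb E[\lambda_i\bar\Psi(u_i')]=\mathbb E[\lambda_i\bar\Psi(u)].$$
Summing and using $\sum_i\lambda_i=1$, we obtain
$$\mathbb EJ_n(\theta^*+\Pi u)\le\mathbb EJ(\theta^*+\Pi u)+\mathbb E\sum_i\lambda_iE_i, \tag{3.7}$$
where
$$E_i=\mathbb E\big[W_i\big(\Psi(u,\xi_i)-\Psi(u_i',\xi_i)\big)\,\big|\,\mathcal G_i\big].$$

*Step 3: summation.* For $i>\tau$, symmetry between $\zeta_i$ and $\zeta_i'$ gives $E_i=0$.

For $i\le\tau$ we apply Lemma 3.2 conditionally on $\mathcal G_i$, with $P$ the identity. If $Y(\xi)>\delta$ and $|v|<c_0\delta$, then $\Psi(v,\xi)=Y_v(\xi)$ has gradient $a(\xi)+O(\delta)$. For large $n$ we may therefore take
$$\gamma_i=C\delta+C\,\mathbb I\{|\bar u_i|>c_0\delta/2\}\le C\delta+C\,\mathbb I\{|u|>c_0\delta/4\}.$$
By (3.6), $\Lambda\,\mathbb E\sum_i\lambda_i\gamma_i\le C$. By (3.5), $\mathbb E\sum_{i\le\tau}\lambda_i\ge1-C/\ell$. Using also the second bound in (3.5), we get
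$$n\,\mathbb E\sum_i\lambda_iE_i\le-(1-C/\ell)\operatorname{tr}(H^{-1}\Gamma_\delta)+C=-(\kappa\Delta+o(1))\Lambda .$$

Insert this and (3.6) into (3.7). Since $\widehat J_n\le J_n(\theta^*+\Pi u)$,
$$J^*-\mathbb E\widehat J_n\ge(\kappa\Delta-o(1))\frac{\Lambda}{2n}.$$
The theorem follows from $\Lambda\sim\frac12\log(1/(ne_n^2))$. ∎

**Corollary 3.4.** *Every sequence of schemes satisfies*
$$\liminf_{n\to\infty}\frac n{\log n}\,\mathbb E(J^*-\widehat J_n)_+\ge\frac{\kappa\Delta}4 .$$

*Proof.* Along any subsequence on which the expression is bounded, apply Theorem 3.3 with $e_n=CL/n$. Then $\log(1/(ne_n^2))\sim L$. ∎

### 3.4. Higher moments for a single density

**Theorem 3.5.** *For $1\le p<\infty$, every sequence of simple schemes satisfies*
$$\liminf_{n\to\infty}\frac n{\log n}\,\big\|(J^*-\widehat J_n)_+\big\|_p\ge\frac\Delta4\,\|G\|_p .$$

*Proof.* By Corollary 3.4 we may assume $p>1$. Passing to a subsequence, we may also assume that the norm is at most $e_n=CL/n$. Define $\sigma$ and $\delta$ by (3.4), and put $s=\sqrt{\Lambda/n}$. Then
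$$\Lambda\sim L/2,\qquad s=o(\delta),\qquad n\delta s\to\infty.$$
By (3.2), $\eta(\varphi)\le C\delta$.

This time we couple at every step, so the pairs $(\xi_i,\zeta_i)$ are i.i.d. Define $u,\bar u_1,u_1'$ as before, and let $v=u/s$, $\bar v=\bar u_1/s$, and $v'=u_1'/s$. The summands of $v$ are uniformly $o(1)$. By (2.2) and Lindeberg's theorem, both $v$ and $\bar v$ converge in law to
$$V\sim\mathcal N(0,\Delta H^{-1}KH^{-1}).$$

Fix a smooth, even, compactly supported function $\chi\ge0$. Put
$$\Psi(x,\xi)=\chi(x/s)\big((Y_x(\xi))_+-Y_+(\xi)\big).$$
Products with $\chi$ are understood to be zero outside its support. Symmetry in the sample index and (2.4) give
$$\mathbb E\big[\chi(v)(J_n-J)(\theta^*+u)\big]\le\mathbb E\big[W_1(\Psi(u,\xi_1)-\Psi(u_1',\xi_1))\big]+\Delta\,\mathbb E\big[R_1(\chi(v)-\chi(v'))\big]. \tag{3.8}$$

*The first term.* For large $n$, $\Psi$ is $C$-Lipschitz in $x$ and vanishes when $Y\le-\delta$. When $Y>\delta$, its gradient is $P(x/s)a+O(s)$, where
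$$P(w)=\chi(w)I+\nabla\chi(w)w^\top .$$
Apply Lemma 3.2 conditionally on $\bar u_1$, with the matrix $P(\bar v)$ and $\gamma=C(s+1/(n\delta s))=o(1)$. The first term on the right of (3.8) is then at most
$$-s^2\Delta\,\mathbb E\big[\kappa\chi(V)+\nabla\chi(V)^\top H^{-1}KV\big]+o(s^2)=-2s^2\,\mathbb E[\chi(V)Q(V)]+o(s^2).$$
The equality is Gaussian integration by parts.

*The second term.* We have $\zeta_1=\xi_1$ on $A$ and $R_1<1$ on $A^c$. Hence
$$\mathbb E[R_1|D(\zeta_1)|^2]\le2\,\mathbb E_{\varphi^*}|D|^2\le C\Lambda/n^2 .$$
The same bound holds for $\zeta_1'$, and $\mathbb E[R_1D(\zeta_1')]=0$. Factor $R_1-1=(\sqrt{R_1}-1)(\sqrt{R_1}+1)$. Cauchy–Schwarz and (3.2) give
$$\big|\mathbb E[R_1D(\zeta_1)]\big|=\big|\mathbb E[(R_1-1)D(\zeta_1)]\big|\le C\sigma\sqrt\Lambda/n\le Cs^3 .$$
Now expand $\chi$ about $\bar v$, which is independent of $(\xi_1,\zeta_1,\zeta_1')$. The second term in (3.8) is at most
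$$Cs^2\,|\mathbb E\nabla\chi(\bar v)|+\frac{C\Lambda}{n^2s^2}.$$
This is $o(s^2)$, because $\Lambda/(n^2s^2)=1/n$ and $\mathbb E\nabla\chi(V)=0$ for even $\chi$.

*Conclusion.* Lemma 2.2 gives
$$\mathbb E[\chi(v)(J(\theta^*+u)-J^*)]=s^2\,\mathbb E[\chi(V)Q(V)]+o(s^2).$$
Combining the three estimates yields
$$\mathbb E[\chi(v)(J^*-\widehat J_n)]\ge s^2\,\mathbb E[\chi(V)Q(V)]-o(s^2).$$
Let $p'$ be the conjugate exponent. By Hölder's inequality,
$$\liminf_n s^{-2}\big\|(J^*-\widehat J_n)_+\big\|_p\ge\frac{\mathbb E[\chi(V)Q(V)]}{\|\chi(V)\|_{p'}} .$$
Let $\chi(V)$ approach $Q(V)^{p-1}$ in $L^{p'}$. The right side tends to $\|Q(V)\|_p$. Finally, $Q(V)$ has the law of $\Delta G/2$, and $s^2\sim L/(2n)$. ∎

## 4. Biasing densities that attain the bounds

Section 4.1 analyzes a regularized version of $\varphi^*$. Section 4.2 builds it from a ROM, and section 4.3 shows that the resulting dependence on the ROM error is sharp.

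### 4.1. Regularizing the zero-variance density

Let $n^{-1/2}\le\delta=\delta_n\to0$, and let $U=U_n$ be any measurable function with $Y\le U\le Y+\delta$. Define
$$\omega=\delta+\frac{L^{3/2}}{\sqrt n},\qquad q=U_++\delta\,\mathbb I\{U\ge-\omega\},\qquad \varphi=\frac{q\rho}{\mathbb E_\rho[q]}. \tag{4.1}$$
This is a defensive mixture in the sense of Hesterberg [8]. Its defensive component extends only a thin layer beyond the risk region.

**Theorem 4.1.** *Let $d=0$, or let $X$ be convex in $z$. With $\Lambda=\log(1/\delta)$, the simple scheme with density (4.1) satisfies*
$$J^*-\mathbb E\widehat J_n\sim\frac{\kappa\Delta\Lambda}{2n},\qquad \|\widehat J_n-J^*\|_2\le C\Big(\delta\sqrt{\frac\Lambda n}+\frac Ln\Big). \tag{4.2}$$
*If $\delta=o(\sqrt{L/n})$, then*
$$\frac n{\log n}(J^*-\widehat J_n)\Rightarrow\frac\Delta4\,G, \tag{4.3}$$
*and all absolute moments converge. For $d=0$, the sorting procedure [7, Algorithm 2.1] is defined and returns $\widehat J_n$ with probability at least $1-C\exp(-cL^{3/2})$.*

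We use two forms of the convexity lemma. Finite convex functions on an open convex set that converge on a dense subset converge uniformly on compact subsets [15, Theorem 10.8]. Random convex functions that converge pointwise in probability to a deterministic function converge uniformly in probability on compact subsets [14].

*Proof.* The function $q$ satisfies
$$0\le q-Y_+\le2\delta,\qquad q\ge Y_++\delta\ \text{ on }\{Y\ge-\omega\},\qquad q=0\ \text{ on }\{Y<-2\omega\}.$$
Moreover, $q\ge\delta$ wherever $q>0$. With $c_q=\int q\,d\nu\to\Delta$, we have $W=c_q/q\le C/\delta$ and $WY_+\le c_q$.

Put $s=\sqrt{\Lambda/n}$, so that $s=o(\omega)$ and $n\delta s\ge\sqrt\Lambda\to\infty$. By (2.5),
$$J^*-\widehat J_n=s^2N-\Delta M_n,\qquad N:=\frac{J_n(\theta^*)-\widehat J_n}{s^2}\ge0. \tag{4.4}$$

*Step 1: the term $M_n$.* By (2.1),
$$\mathbb V_\varphi[WY_+]\le\mathbb E_\varphi(WY_+-c_q)^2=c_q\int_{q>0}\frac{(q-Y_+)^2}{q}\,d\nu\le C(\delta^2\Lambda+\delta\omega).$$
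Therefore
$$\|M_n\|_2^2\le C\Big(\frac{\delta^2\Lambda}n+\delta\sqrt{\frac Ln}\,\frac Ln\Big)\le C\Big(\frac{\delta^2\Lambda}n+\frac{L^2}{n^2}\Big). \tag{4.5}$$
For the last inequality, use $L\le4\Lambda$ if $\delta\le n^{-1/4}$, and $L^{3/2}/\sqrt n\le C\delta$ otherwise.

If $\delta=o(\sqrt{L/n})$, the first bound in (4.5) gives $\|nM_n\|_2=o(L)$. The summands of $nM_n$ are independent and uniformly bounded. For $p\ge2$, Rosenthal's inequality then gives
$$\mathbb E|nM_n|^p\le C_p\big(\|nM_n\|_2^p+\|nM_n\|_2^2\big)=o(L^p). \tag{4.6}$$

*Step 2: the limit law of $N$.* Choose $c_1>0$ such that $|Y_u-Y|\le\omega$ for $|u|\le2c_1\omega$. For these $u$, the function $(Y_u)_+$ vanishes wherever $q$ does. Hence $\mathbb EJ_n(\theta^*+u)=J(\theta^*+u)$. Define
$$f_b(v)=\frac{J_n(\theta^*+bv)-J_n(\theta^*)}{b^2},\qquad S=\iota+\frac1n\sum_iW_ia(\xi_i)\,\mathbb I\{Y(\xi_i)>0\}.$$
The functions $f_b$ are convex, and $\mathbb ES=0$. By (2.1) and (2.2),
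$$n\operatorname{Cov}S=c_q\int_{Y>0}\frac{aa^\top}q\,d\nu+O(1)=(\Delta K+o(1))\Lambda .$$
The centered summands of $S/s$ are $O(1/(n\delta s))$, so $S/s\Rightarrow\mathcal N(0,\Delta K)$.

For fixed $v$, the mean of $f_s(v)-S\cdot v/s$ tends to $Q(v)$. Also,
$$\big|(Y_u)_+-Y_+-a\cdot u\,\mathbb I\{Y>0\}\big|\le C|u|^2\,\mathbb I\{Y>0\}+C|u|\,\mathbb I\{|Y|\le C|u|\}.$$
Its variance is therefore at most $C(s^4\Lambda+s^3/\delta)/(ns^4)$, which tends to zero. By the convexity lemma, $f_s(v)-S\cdot v/s\to Q(v)$ in probability, uniformly on compact sets.

Since $S/s$ is tight and $Q$ is positive definite, convexity confines the minimizers of $f_s$ to a fixed ball with arbitrarily high probability. It follows that
$$N=-\min f_s=\frac{S^\top H^{-1}S}{2s^2}+o_{\Pr}(1)\Rightarrow\frac\Delta2\,G. \tag{4.7}$$

*Step 3: moments of $N$.* There are a finite set $\mathcal V\subset\{|v|<2\}$ and a number $\gamma>0$ with the following property. Every finite convex $f$ on $\{|v|<2\}$ with $|f-Q|\le\gamma$ on $\mathcal V$ is at least $-1$ on the unit ball and positive on the unit sphere. Otherwise some sequence of convex functions would converge to $Q$ on a dense set but not uniformly on the unit ball.

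Suppose $|f_b-Q|\le\gamma$ on $\mathcal V$. Since $f_b(0)=0$, its minimizers lie in the open unit ball, and $s^2N\le b^2$.

Let $s\le b\le c_1\omega$ and $v\in\mathcal V$. For large $n$, uniformly in $b$, we have $|\mathbb Ef_b(v)-Q(v)|\le\gamma/2$. The variable $W((Y_{bv})_+-Y_+)$ is bounded in absolute value by $Cb/\delta$. Its second moment is at most $Cb^2(\Lambda+b/\delta)$. Bernstein's inequality and a union bound give
$$\Pr\Big[\max_{\mathcal V}|f_b-Q|>\gamma\Big]\le C\exp\big(-c\min\{nb^2/\Lambda,\ nb\delta\}\big). \tag{4.8}$$

Taking $b=xs$ gives $\Pr[N>x^2]\le C\exp(-cx)$ for $1\le x\le c_1\omega/s$. At $b=c_1\omega$, the right side of (4.8) is at most $C\exp(-cL^{3/2})$. Finally, $N\le Cn$ always, since $J_n(\theta^*)\le t^*+c_q$ and $\widehat J_n\ge\min T$. Thus every moment of $N$ is bounded in $n$, and the moments converge in (4.7).

Now (4.2) follows from (4.4) and (4.5). If $\delta=o(\sqrt{L/n})$, then $s^2\sim L/(2n)$, and (4.6) gives (4.3) with its moments.

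For $d=0$, consider the complement of the event in (4.8) with $b=c_1\omega$. There $J_n(t^*\pm b)>J_n(t^*)$. By convexity, the minima over $T$ and $\mathbb R$ agree, and the slope $1-\overline W$ at $-\infty$ is negative. This proves the last assertion. ∎

**Corollary 4.2.** *Let $d=0$, or let $X$ be convex in $z$. For $1\le p<\infty$,*
$$\inf_{\text{all schemes}}\mathbb E|\widehat J_n-J^*|\sim\frac{\kappa\Delta}4\frac{\log n}n,\qquad \inf_{\text{simple schemes}}\|\widehat J_n-J^*\|_p\sim\frac{\Delta\|G\|_p}4\frac{\log n}n .$$
*If $L/n=o(e_n)$ and $e_n=o(n^{-1/2})$, the bias bound of Theorem 3.3 is asymptotically attained by simple schemes with mean absolute error at most $e_n$.*

*Proof.* Corollary 3.4 and Theorem 3.5 give the lower bounds. For the upper bounds, take $U=Y$ and $\delta=n^{-1/2}$ in Theorem 4.1.

For the last claim, take $U=Y$ and $\delta=\sigma/\log(1/\sigma)$, where $\sigma=\sqrt n\,e_n$. Then $\delta\ge n^{-1/2}$ for large $n$, and $\Lambda\sim\log(1/\sigma)$. By (4.2), the error is $o(e_n)$ and the bias is as claimed. ∎

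For $d=0$ we have $\mathbb EG=1$ and $\mathbb EG^2=3$, which proves (1.1).

### 4.2. Constructing the density from a ROM

Let $d=0$. Suppose that a ROM $X_r$ and its error function satisfy $|X-X_r|\le\epsilon_r\le\epsilon$ on $\Xi$.

**Algorithm 4.1.** IS estimation of $\mathrm{CVaR}_\beta$ with a regularized ROM density.

**Input:** $X_r$, $\epsilon_r$, the bound $\epsilon$, and the number $n$ of FOM evaluations.
**Output:** The estimate $\widehat J_n$.

1. Set $U=X_r+\epsilon_r-\mathrm{VaR}_\beta[X_r-\epsilon_r]$ and $\delta=4\epsilon+n^{-1/2}$.
2. Form the density (4.1) and draw $n$ independent samples from it.
3. Evaluate the FOM at these samples and return (2.3).

The set $\{U\ge0\}$ is the $\epsilon$-risk region of [7]. The algorithm thus uses the same ROM information as the method given there.

**Corollary 4.3.** *If $\epsilon=\epsilon_n\to0$, Algorithm 4.1 satisfies*
$$\big\|\widehat J_n-\mathrm{CVaR}_\beta[X]\big\|_2\le C\Big(\epsilon\sqrt{\frac{\log(1/\epsilon)}n}+\frac{\log n}n\Big).$$
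*If $\epsilon=o(\sqrt{\log n/n})$, it attains both limits in (1.1).*

*Proof.* We have $X\le X_r+\epsilon_r\le X+2\epsilon$. Monotonicity and translation equivariance of VaR give $t^*-2\epsilon\le\mathrm{VaR}_\beta[X_r-\epsilon_r]\le t^*$. Hence $Y\le U\le Y+4\epsilon$, and Theorem 4.1 applies. ∎

**Remark 4.4.** The training cost need not affect the constants. Suppose that $m$ FOM solves produce a ROM with $\epsilon=O(m^{-1/2})$. Then $m=\lceil n/\sqrt{\log n}\rceil$ gives $\epsilon=o(\sqrt{\log n/n})$. Both limits in (1.1) are then attained with $(1+o(1))n$ FOM solves in total.

### 4.3. Optimality of the dependence on the ROM error

The first term in Corollary 4.3, including its logarithm, is necessary for a single density chosen from the ROM. This holds even if the ROM reproduces the law of the QoI exactly.

**Theorem 4.5.** *Let $d=0$, and let a fixed $X_r$ satisfy Assumption 2.1. Let $\mathcal K_\epsilon$ consist of all $X$ that have the same law as $X_r$ and satisfy $|X-X_r|\le\epsilon$. If $0<\epsilon=\epsilon_n\to0$, then*
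$$\inf_\varphi\sup_{X\in\mathcal K_\epsilon}\mathbb E\big|\widehat J_n-\mathrm{CVaR}_\beta[X]\big|\asymp\epsilon\sqrt{\frac{\log(1/\epsilon)}n}+\frac{\log n}n .$$
*The infimum is over simple schemes that satisfy Definition 2.3 for every $X\in\mathcal K_\epsilon$.*

*Proof.* For $d=0$, the estimates in the proof of Theorem 4.1 use only the law of $Y$ and the inequalities $Y\le U\le Y+\delta$. Corollary 4.3 with $\epsilon_r\equiv\epsilon$ is therefore uniform over $\mathcal K_\epsilon$. This proves the upper bound.

For the lower bound, let $Y=X_r-t^*$, and choose $y_0>0$ such that $h(0)/2\le h\le2h(0)$ on $(0,y_0)$. Starting at $0$, place in $(0,y_0)$ the largest possible even number of consecutive intervals, each with probability $h(0)\epsilon/2$ under the law of $Y$. For small $\epsilon$ they cover $(0,y_0/2)$.

Let $\Phi$ exchange the first interval with the second, the third with the fourth, and so on, by increasing maps that preserve probability. Let it be the identity elsewhere. Then $\Phi(Y)$ has the law of $Y$, and $\epsilon/4\le|\Phi(y)-y|\le\epsilon$ on the intervals. Thus $X_r$ and $t^*+\Phi(Y)$ both belong to $\mathcal K_\epsilon$, and they have the same $\Delta$. Their zero-variance densities $\varphi_0^*$ and $\varphi_1^*$ satisfy
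$$\int\big(\sqrt{\varphi_0^*}-\sqrt{\varphi_1^*}\big)^2d\xi\ge c\int_\epsilon^{y_0/2}\big(\sqrt y-\sqrt{\Phi(y)}\big)^2dy\ge c\,\epsilon^2\log\frac1\epsilon .$$

Fix $\varphi$, and let $e$ be the larger of the two mean absolute errors. Corollary 3.4, applied to $X_r$, gives $e\ge cL/n\ge1/n$ for large $n$, uniformly in $\varphi$. By (3.2), $\sqrt\varphi$ is within $L^2$ distance $C\sqrt n\,e$ of both $\sqrt{\varphi_0^*}$ and $\sqrt{\varphi_1^*}$. The triangle inequality gives $e\ge c\,\epsilon\sqrt{\log(1/\epsilon)/n}$. ∎

## 5. Conclusions

For a QoI with a continuous, positive density at VaR, a better biasing density can reduce the error of the estimator in [7] from order $n^{-1/2}$ to order $\log n/n$, and no further. The obstruction is the bias created when the samples also determine the threshold. Adapting the densities or the averaging weights does not improve the constant for the mean absolute error. A ROM with uniform error $o(\sqrt{\log n/n})$ is asymptotically as useful for choosing the density as the FOM itself.

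These results are asymptotic in $n$ for a fixed QoI and risk level, and they do not count the cost of ROM evaluations. For adaptive schemes with $d=0$, they place the best constant for the root mean squared error between $\Delta/4$ and $\sqrt3\,\Delta/4$. We have not determined its value.
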